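# A Short Proof of the Mini-Batch Noise Expansion for Adam

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cattaneo and Shigida showed that Adam's memory correction, averaged over shuffles of the data, consists to second order of a full-batch term and five mini-batch noise terms. We give a short, self-contained proof of their theorem, including its finite-epoch, nonzero-$\epsilon$ form and all limiting constants. The correction is a sum of products of three factors, and the middle factor is affine in the noise. The second derivative of such a product has five terms, which are exactly the five noise terms. Their limits all follow from one rescaling identity for exponential weights. The argument also replaces the formal cubic remainder by a bound that is uniform in the epoch length.

## 1 Introduction

Adam [8] remembers past gradients through two exponential averages, with rates $\beta_1$ and $\beta_2$. For small step sizes, this memory can be traded for an explicit correction to a memoryless iteration [3]. The main theorem of Cattaneo and Shigida [5] computes the average of that correction to second order in mini-batch noise. It underlies their prediction that the preferred choice of $(\beta_1,\beta_2)$ reverses as the batch size grows.

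Their proof [5, Appendices D and E] builds ten successive series expansions and arrives at 23 sums of quadratic noise monomials. It averages these, regroups the survivors into five terms, and evaluates 22 separate limits. This leaves a natural question: why are there five terms, and can each be obtained directly?

The answer is the product rule. If $h$ is affine, then

$$
(uhv)''=u''hv+uhv''+2u'h'v+2uh'v'+2u'hv'. \tag{1}
$$

The paper makes three contributions.

1. In Section 2, we use (1) to obtain the five terms for every smooth coordinate-wise optimizer. No series are multiplied and no terms are regrouped.
2. In Section 3 and Appendices A–C, we deduce the full theorem of [5]. Its coefficients come from three derivatives of one scalar function and one identity for Adam's weights.
3. We bound the remainder, which is formal in [5], with a constant independent of the number and size of the batches.

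### 1.1 Related Work

**Implicit bias of Adam.** The theorem and its constants are due to Cattaneo and Shigida [5], and we know of no proof other than theirs. We keep their starting point, a second-order expansion in the noise, and their observation that covariances between different batches are negligible. The general formula for the memory correction is from [3], and an earlier analysis of Adam by modified equations is [2]. Zhang et al. [11] study Adam's implicit bias in a different setting, near a manifold of minimizers. Our proofs use no result from these papers.

**Averaging over permutations.** The idea of averaging a correction term over shuffles comes from Smith et al. [10]. See also [1] for SGD without replacement and [3, 4] for momentum.

**Classical tools.** Lemma B.2 is the second-order delta method (see [9]) combined with the textbook covariance of samples drawn without replacement [6]. Its error is measured in the usual submultiplicative $C^3$ norm. What we add is to apply these tools to the correction in its unexpanded product form.

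## 2 Framework

We first fix the sampling model and write the memory correction as a sum of products. We then derive the five-term formula and try it on SGD with momentum.

**Losses and gradients.** Let $n,b\ge1$ and $N=(n+1)b$. Fix $\theta\in\mathbb R^m$. The per-sample losses $\ell_1,\dots,\ell_N$ are $C^2$ near $\theta$, and their first and second partial derivatives at $\theta$ are bounded in absolute value by a constant $G$ independent of $N$. The assumptions of [5] imply these. For a uniformly random permutation $\pi$, put

$$
\mathcal L=\frac1N\sum_{r=1}^N\ell_r,\qquad
\mathcal L_k=\frac1b\sum_{r=kb+1}^{kb+b}\ell_{\pi(r)}\quad(0\le k\le n),\qquad
g_i=\partial_i\mathcal L,\qquad H_{ij}=\partial_{ij}\mathcal L .
$$

Everything is evaluated at $\theta$, and the coordinate $j$ is fixed throughout.

**Mini-batch noise and its covariance.** Let $d_k=\mathcal L_k-\mathcal L$ and

$$
y_r=\nabla(\ell_r-\mathcal L),\qquad z_r=\partial_jy_r,\qquad
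\xi_r=(y_r,z_r),\qquad Z_k=(\nabla d_k,\partial_j\nabla d_k).
$$

Then $\sum_r\xi_r=0$, and $Z_k$ is the mean of the $\xi_r$ in batch $k$. The empirical covariance $\Sigma$ is defined by the first identity below. The other two follow by differentiating it.

$$
\Sigma_{ii'}=\frac1N\sum_r y_{r,i}y_{r,i'},\qquad
\partial_i\Sigma_{jj}=\frac2N\sum_r y_{r,j}z_{r,i},\qquad
\partial_j\Sigma_{ii}=\frac2N\sum_r y_{r,i}z_{r,i}. \tag{2}
$$

**Memory correction.** A coordinate-wise optimizer has the form

$$
\theta_{t+1,i}=\theta_{t,i}-\eta f_t\big(\partial_i\mathcal L_0(\theta_0),\dots,\partial_i\mathcal L_t(\theta_t)\big)
$$

with smooth scalar functions $f_t$. For $t\le n$, we regard $f_t$ as a function of $x=(x_0,\dots,x_n)$ that ignores $x_p$ for $p>t$. We write

$$
D_p=\frac{\partial}{\partial x_p},\qquad \Delta=\sum_{p=0}^nD_p^2,\qquad
F[i]=F(g_i,\dots,g_i),\qquad {\sum}'=\sum_{0\le k\le l<n}.
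$$

The correction of [3] multiplies the sensitivity of step $n$ to the iterate $\theta_k$ by the steps $l=k,\dots,n-1$ taken since, with the whole history frozen at $\theta$. By the chain rule, it is

$$
\mathrm{Corr}_{n,j}=\sum_i{\sum}'\,D_kf_n(x^j)\;h^i_k\;f_l(x^i),
\qquad x^i_p=g_i+\partial_id_p,\quad h^i_k=H_{ij}+\partial_{ij}d_k. \tag{3}
$$

With $g$ and $H$ fixed, (3) is a smooth function $\Phi(Z)$ of $Z=(Z_0,\dots,Z_n)$.

**Perturbing one batch at a time.** For a smooth function $\Psi$ of $Z$, define

$$
\mathcal A\Psi=\frac1{2N}\sum_{r=1}^N\sum_{p=0}^n\frac{d^2}{ds^2}\Big|_{s=0}\Psi(0,\dots,0,s\xi_r,0,\dots,0),
\qquad \kappa=\frac n{N-1},
$$

where $s\xi_r$ occupies block $p$. Lemma B.2 shows that $\mathbb E_\pi\Psi(Z)$ equals $\Psi(0)+\kappa\mathcal A\Psi$ up to explicit errors. The task is therefore to compute $\mathcal A\Phi$.

**Proposition 2.1 (Five-term formula).** *We have $\Phi(0)=\sum_i\sum'D_kf_n[j]\,H_{ij}\,f_l[i]$ and*

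$$
\begin{aligned}
2\mathcal A\Phi=\sum_i{\sum}'\Big\{\,
&D_k\Delta f_n[j]\,H_{ij}\,f_l[i]\,\Sigma_{jj}
+D_kf_n[j]\,H_{ij}\,\Delta f_l[i]\,\Sigma_{ii}\\
&+D_k^2f_n[j]\,f_l[i]\,\partial_i\Sigma_{jj}
+D_kf_n[j]\,D_kf_l[i]\,\partial_j\Sigma_{ii}\\
&+2H_{ij}\Sigma_{ij}\sum_pD_pD_kf_n[j]\,D_pf_l[i]\Big\}.
\end{aligned}
$$

*Proof.* The value $\Phi(0)$ is read from (3). Now place $s\xi_r$ in block $p$, and call the three factors in (3) $u(s),h(s),v(s)$. Then $h$ is affine with $h'=\delta_{kp}z_{r,i}$, and for $a=0,1,2$,

$$
u^{(a)}(0)=y_{r,j}^a\,D_p^aD_kf_n[j],\qquad v^{(a)}(0)=y_{r,i}^a\,D_p^af_l[i].
$$

Apply (1), sum over $p$, and average over $r$ using (2). ∎

### 2.1 Warm-up: SGD with Momentum

Here $f_t(x)=\sum_{p\le t}\beta^{t-p}x_p$ is linear, so only the fourth term survives:

$$
\mathcal A\Phi=\frac12\,\partial_j\operatorname{tr}\Sigma\;{\sum}'\beta^{n-k}\beta^{l-k}
=\frac{\beta+o_n(1)}{2(1-\beta)^2(1+\beta)}\,\partial_j\operatorname{tr}\Sigma .
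$$

Since $b\kappa\to1$, this is the known penalty on the gradient variance [4, 5]. The other four terms appear only for nonlinear updates.

## 3 Mini-Batch Noise in Adam

We identify Adam's correction with (3), state the expansion, and then explain the origin of each term.

**Definition 3.1 (Adam [8], in the form used in [5]).** For $\epsilon>0$ and $\beta_1,\beta_2\in(0,1)$, let

$$
f_t=M_tV_t^{-1/2},\qquad M_t(x)=\sum_p\mu_{t,p}x_p,\qquad V_t(x)=\epsilon+\sum_p\nu_{t,p}x_p^2,
$$

where the weights vanish for $p>t$ and otherwise equal

$$
\mu_{t,p}=\frac{(1-\beta_1)\beta_1^{t-p}}{1-\beta_1^{t+1}},\qquad
\nu_{t,p}=\frac{(1-\beta_2)\beta_2^{t-p}}{1-\beta_2^{t+1}}.
$$

Thus $\mu_t$ and $\nu_t$ are probability vectors.

### 3.1 Step 1: Keeping the Correction as a Product

One differentiation gives

$$
D_kf_t=\mu_{t,k}V_t^{-1/2}-\nu_{t,k}x_kM_tV_t^{-3/2}. \tag{4}
$$

Inserted in (3), the two summands of (4) give the two fractions in the definition $\mathrm{Corr}_{n,j}=L_{n,j}/R_{n,j}-M_{n,j}P_{n,j}/R_{n,j}^3$ of [5]. So (3) is the quantity studied there. We never separate these fractions.

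### 3.2 Step 2: Averaging the Correction

The next statement summarizes Theorems A.1 and A.2, which specify the errors and are proved in Appendices B and C.

**Theorem 3.2 (Mini-batch noise expansion [5], simplified version).** *Suppose that every $g_i\ne0$. Apart from small-$\epsilon$ and finite-epoch errors,*

$$
\begin{aligned}
|g_j|\,\mathbb E_\pi\mathrm{Corr}_{n,j}
={}&C_0\,\partial_j\|g\|_1
+\frac{C_1}b\,\partial_j\|g\|_1\frac{\Sigma_{jj}}{g_j^2}
+\frac{C_2}b\sum_i\partial_j|g_i|\,\frac{\Sigma_{ii}}{g_i^2}
+\frac{C_3}{bg_j}\sum_i\operatorname{sign}(g_i)\,\partial_i\Sigma_{jj}\\
&+\frac{C_4}b\sum_i\frac{\partial_j\Sigma_{ii}}{|g_i|}
+\frac{C_5}{bg_j}\sum_i\frac{H_{ij}\Sigma_{ij}}{|g_i|}+O(d^3).
\end{aligned} \tag{5}
$$

*Here $O(d^3)$ is of at least third order in the noise, and $C_0,\dots,C_5$ are the functions of $(\beta_1,\beta_2)$ in (9).*

### 3.3 Step 3: Interpretation

In (3), the factor $u$ is the sensitivity of the current step, $h$ is a mini-batch Hessian entry, and $v$ is a past step. Each noise term is the bias of one factor or the covariance of two.

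| Coefficient | Term of (1) | Origin |
|---|---|---|
| $C_1$ | $u''hv$ | bias of the sensitivity |
| $C_2$ | $uhv''$ | bias of the past step |
| $C_3$ | $2u'h'v$ | covariance of sensitivity and Hessian |
| $C_4$ | $2uh'v'$ | covariance of Hessian and past step |
| $C_5$ | $2u'hv'$ | covariance of sensitivity and past step |

There is no sixth noise term because the mini-batch Hessian is unbiased.

The product form also explains the factors $\beta_1-\beta_2$ in (9). When $\epsilon=0$ and $\beta_1=\beta_2$, the derivative (4) vanishes on nonzero constant histories. That derivative occurs once in each of $C_0,C_2,C_5$ and twice in $C_4$.

## A Main Theorems

Put $R_i=\sqrt{g_i^2+\epsilon}$, $\rho_i=g_i^2/R_i^2$ and $\|g\|_{1,\epsilon}=\sum_iR_i$. With $\mu=\mu_t$, $\nu=\nu_t$ and $|\nu|^2=\nu\cdot\nu$, define

$$
\begin{aligned}
w^i_{t,k}&=\mu_k-\rho_i\nu_k,\\
q^i_{t,kp}&=3\rho_i\nu_k\nu_p-\mu_k\nu_p-\nu_k\mu_p-\delta_{kp}\nu_k,\\
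c^i_{t,k}&=(3\rho_i|\nu|^2-1)\mu_k+3\rho_i(1+2\mu\cdot\nu-5\rho_i|\nu|^2)\nu_k-2\mu_k\nu_k+6\rho_i\nu_k^2 .
\end{aligned}
$$

The coefficients of the expansion are the following polynomials in $\rho_i,\rho_j$. Only $K_2,K_4,K_5$ depend on $i$.

$$
\begin{aligned}
K_0&={\sum}'w^j_{n,k},&
K_1&=\tfrac12{\sum}'c^j_{n,k},&
K_2&=\tfrac12{\sum}'w^j_{n,k}\sum_pq^i_{l,pp},\\
K_3&=\tfrac12{\sum}'q^j_{n,kk},&
K_4&=\tfrac12{\sum}'w^j_{n,k}w^i_{l,k},&
K_5&={\sum}'\sum_pq^j_{n,kp}w^i_{l,p}.
\end{aligned} \tag{6}
$$

Appendix D translates them into the notation of [5].

**Theorem A.1 (Mini-batch noise expansion).** *For all $n,b\ge1$ and $\epsilon>0$,*

$$
R_j\,\mathbb E_\pi\mathrm{Corr}_{n,j}=\mathrm{FB}+\sum_{a=1}^5\mathrm{MBN}_a+e_1+e_2,
$$

*where*

$$
\begin{aligned}
\mathrm{FB}&=K_0\,\partial_j\|g\|_{1,\epsilon},&
\mathrm{MBN}_1&=\kappa K_1\,\partial_j\|g\|_{1,\epsilon}\frac{\Sigma_{jj}}{R_j^2},\\
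\mathrm{MBN}_2&=\kappa\sum_iK_2\,\partial_jR_i\,\frac{\Sigma_{ii}}{R_i^2},&
\mathrm{MBN}_3&=\kappa K_3\frac{g_j}{R_j^2}\sum_i\frac{g_i}{R_i}\,\partial_i\Sigma_{jj},\\
\mathrm{MBN}_4&=\kappa\sum_iK_4\frac{\partial_j\Sigma_{ii}}{R_i},&
\mathrm{MBN}_5&=\kappa\frac{g_j}{R_j^2}\sum_iK_5\frac{H_{ij}\Sigma_{ij}}{R_i}.
\end{aligned} \tag{7}
$$

*The errors satisfy*

$$
|e_1|\le C\,\mathbb E_\pi\|Z_0\|_\infty^3,\qquad |e_2|\le\frac C{nb},
$$

*with $C$ depending only on $\beta_1,\beta_2,\epsilon,G,m$.*

The errors $e_1$ and $e_2$ are the terms written $O(d^3)$ and $o_n(b^{-1})$ in [5].

To state the limits, define for $a,a'\in\{1,2\}$

$$
\tau_a=\frac{\beta_a}{1-\beta_a},\qquad
\tau_{aa'}=\frac{\beta_a\beta_{a'}}{1-\beta_a\beta_{a'}},\qquad
\gamma_{aa'}=\frac{(1-\beta_a)(1-\beta_{a'})}{1-\beta_a\beta_{a'}} .
$$

**Theorem A.2 (Limits of the corrections).**

*(a) As $n\to\infty$, we have $K_a\to K_a^\infty$ uniformly in $\rho_i,\rho_j\in[0,1]$, where*

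$$
\begin{aligned}
K_0^\infty&=\tau_1-\rho_j\tau_2,\\
2K_1^\infty&=(3\rho_j\gamma_{22}-1)\tau_1+3\rho_j(1+2\gamma_{12}-5\rho_j\gamma_{22})\tau_2-2\tau_{12}\gamma_{12}+6\rho_j\tau_{22}\gamma_{22},\\
2K_2^\infty&=(\tau_1-\rho_j\tau_2)(3\rho_i\gamma_{22}-2\gamma_{12}-1),\\
2K_3^\infty&=3\rho_j\tau_{22}\gamma_{22}-2\tau_{12}\gamma_{12}-\tau_2,\\
2K_4^\infty&=\tau_1(\gamma_{11}-\rho_i\gamma_{12})-\rho_j\tau_2(\gamma_{12}-\rho_i\gamma_{22}),\\
K_5^\infty&=(3\rho_j\tau_{22}-\tau_{12}-\tau_2)(\gamma_{12}-\rho_i\gamma_{22})-\tau_{12}(\gamma_{11}-\rho_i\gamma_{12}).
\end{aligned} \tag{8}
$$

*Replacing $K_a$ by $K_a^\infty$ and $\kappa$ by $1/b$ in (7) changes $\mathrm{FB}$ by $o_n(1)$ and each $\mathrm{MBN}_a$ by $o_n(b^{-1})$.*

*(b) If every $g_i\ne0$, the six resulting expressions converge as $\epsilon\to0$ to the six explicit terms of (5). With $W=1-\beta_1\beta_2$, the constants are*

$$
\begin{aligned}
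C_0&=\frac{\beta_1}{1-\beta_1}-\frac{\beta_2}{1-\beta_2},\\
C_1&=\frac{1-\beta_1^2}{\beta_1W}+\frac{(1-\beta_1)^2}{\beta_1W^2}
+\frac{3(1+\beta_1)}{2(1-\beta_1)(1+\beta_2)}-\frac2{\beta_1(1-\beta_1)}
+\frac3{2(1-\beta_2)}+\frac3{(1+\beta_2)^2}-2,\\
C_2&=\frac{(\beta_1-\beta_2)(\beta_1\beta_2^2-\beta_1\beta_2+\beta_1+\beta_2^2-2\beta_2)}{(1-\beta_1)(1-\beta_2)(1+\beta_2)W},\\
C_3&=\frac{-2\beta_1(\beta_1+1)\beta_2^5+(\beta_1^2+8\beta_1)\beta_2^4+(2\beta_1-5\beta_1^2-4)\beta_2^3+(2\beta_1+1)\beta_2^2+(2\beta_1^2-2\beta_1-1)\beta_2}{2(1-\beta_2)(1+\beta_2)^2W^2},\\
C_4&=-\frac{(\beta_1-\beta_2)^2}{2(1+\beta_1)(1+\beta_2)W},\\
C_5&=\frac{\beta_2(\beta_2-\beta_1)(2\beta_2-3\beta_1-1)}{(1+\beta_1)(1+\beta_2)^2W}.
\end{aligned} \tag{9}
$$

## B Proof of Theorem A.1

We first evaluate the terms of Proposition 2.1 and then bound the errors.

### B.1 Differentiating the Update

**Lemma B.1 (Derivatives at a constant history).**

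$$
f_t[i]=\frac{g_i}{R_i},\qquad
D_kf_t[i]=\frac{w^i_{t,k}}{R_i},\qquad
D_pD_kf_t[i]=\frac{g_i\,q^i_{t,kp}}{R_i^3},\qquad
D_k\Delta f_t[i]=\frac{c^i_{t,k}}{R_i^3}.
$$

*Proof.* Drop the index $t$. Differentiating (4) gives

$$
\begin{aligned}
D_pD_kf&=3\nu_k\nu_px_kx_pMV^{-5/2}-(\mu_k\nu_px_p+\nu_k\mu_px_k+\delta_{kp}\nu_kM)V^{-3/2},\\
\Delta f&=3MV^{-5/2}\sum_p\nu_p^2x_p^2-\Big(M+2\sum_p\mu_p\nu_px_p\Big)V^{-3/2}.
\end{aligned}
$$

At $x=(g_i,\dots,g_i)$ we have $M=g_i$ and $V=R_i^2$, which gives the first three formulas. Applying $D_k$ to the last line gives

$$
R_i^3\,D_k\Delta f[i]
=3\rho_i\big(\mu_k|\nu|^2-5\rho_i\nu_k|\nu|^2+2\nu_k^2\big)-\mu_k-2\mu_k\nu_k+3\rho_i\nu_k(1+2\mu\cdot\nu)=c^i_{t,k}.\qquad∎
$$

### B.2 Taking the Expectation

Let $Q$ be the convex hull of the possible values of $Z$. It contains $\mathbb E_\pi Z=0$. In multi-index notation for the entries of $Z$, put

$$
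\|\Psi\|_*=\sum_{|\alpha|\le3}\frac1{\alpha!}\sup_Q|\partial^\alpha\Psi| .
$$

The Leibniz rule gives $\|\Psi_1\Psi_2\|_*\le\|\Psi_1\|_*\|\Psi_2\|_*$.

**Lemma B.2 (Averaging).** *For every smooth $\Psi$, we have $\mathbb E_\pi\Psi(Z)=\Psi(0)+\kappa\mathcal A\Psi+e_1'+e_2'$, where*

$$
|e_1'|\le\|\Psi\|_*\,\mathbb E_\pi\|Z_0\|_\infty^3,\qquad
|e_2'|\le\|\Psi\|_*\frac{4G^2}{N-1}.
$$

*Proof.* Let $S=N^{-1}\sum_r\xi_r\xi_r^{\mathsf T}$, whose entries are at most $4G^2$ in absolute value. Since $\sum_r\xi_r=0$, we have $\mathbb E_\pi\xi_{\pi(r)}\xi_{\pi(r')}^{\mathsf T}=-S/(N-1)$ for $r\ne r'$. Hence

$$
\mathbb E_\pi Z_pZ_p^{\mathsf T}=\frac1b\Big(1-\frac{b-1}{N-1}\Big)S=\kappa S,\qquad
\mathbb E_\pi Z_pZ_{p'}^{\mathsf T}=-\frac S{N-1}\quad(p\ne p').
$$

Take expectations in the second-order Taylor formula for $\Psi$ at $0$. The linear part has mean zero. The quadratic monomials within one block contribute $\kappa\mathcal A\Psi$, and those across two blocks contribute $e_2'$.

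The Taylor remainder is at most $\sum_{|\alpha|=3}|Z^\alpha|\sup_Q|\partial^\alpha\Psi|/\alpha!$ in absolute value. The blocks are identically distributed, so Hölder's inequality gives $\mathbb E_\pi|Z^\alpha|\le\mathbb E_\pi\|Z_0\|_\infty^3$. This bounds the mean $e_1'$ of the remainder. ∎

*Proof of Theorem A.1.* Insert Lemma B.1 into Proposition 2.1 and use $H_{ij}g_i/R_i=\partial_jR_i$. This gives $R_j\Phi(0)=\mathrm{FB}$ and

$$
\begin{aligned}
\kappa R_j\mathcal A\Phi=\frac\kappa2\sum_i{\sum}'\Big\{
&c^j_{n,k}\,\partial_jR_i\frac{\Sigma_{jj}}{R_j^2}
+w^j_{n,k}\sum_pq^i_{l,pp}\,\partial_jR_i\frac{\Sigma_{ii}}{R_i^2}
+q^j_{n,kk}\frac{g_jg_i}{R_j^2R_i}\partial_i\Sigma_{jj}\\
&+w^j_{n,k}w^i_{l,k}\frac{\partial_j\Sigma_{ii}}{R_i}
+2\sum_pq^j_{n,kp}w^i_{l,p}\frac{g_jH_{ij}\Sigma_{ij}}{R_j^2R_i}\Big\}.
\end{aligned}
$$

These five terms are $\mathrm{MBN}_1,\dots,\mathrm{MBN}_5$, in that order.

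By Lemma B.2 and $N-1\ge nb$, it remains to bound $\|\Phi\|_*$ independently of $n$ and $b$. The affine functions $x^i_p$ and $h^i_k$ have norm at most $G+1$. The weights are probability vectors, so

$$
\|M_t(x^i)\|_*\le G+1,\qquad \|V_t(x^i)\|_*\le\epsilon+(G+1)^2 .
$$

The function $v\mapsto v^{-1/2}$ and its first three derivatives are bounded on $[\epsilon,\infty)$. The chain rule therefore gives $\|V_t^{-1/2}\|_*\le C_\epsilon(1+\|V_t\|_*)^3$. Taking products and using (4), we obtain

$$
\|f_l(x^i)\|_*\le C,\qquad \|D_kf_n(x^j)\|_*\le C(\mu_{n,k}+\nu_{n,k}).
$$

Since $\mu_{n,k}\le\beta_1^{n-k}$ and $\nu_{n,k}\le\beta_2^{n-k}$, formula (3) yields

$$
\|\Phi\|_*\le C'\sum_{s\ge1}s(\beta_1^s+\beta_2^s)<\infty.\qquad∎
$$

**Remark B.3 (Size of the remainder).** The following two observations are not needed for the theorems.

First, Hoeffding's inequality for sampling without replacement [7, Theorem 2 and Section 6] applies to the mean $X$ of $b$ draws from a centered population in $[-2G,2G]$. It states that $\mathbb P(|X|\ge t)\le2e^{-bt^2/(8G^2)}$. Integrating gives $e_1=O(b^{-3/2})$, uniformly in $n$.

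Second, $C$ depends on $\epsilon$, and Theorem A.2(b), like its counterpart in [5], concerns the explicit terms. Suppose, however, that every $g_i\neq0$ and that $|\partial_id_k|\le|g_i|/2$ for all $i,k,\pi$. Then $V_t(x^i)\ge g_i^2/4$ on $Q$. The same proof then gives a constant that depends on $\min_i|g_i|$ and is uniform in $\epsilon\in(0,1]$.

## C Proof of Theorem A.2

*Proof of (a).* For $p\le l<n$, the weights at time $n$ are multiples of those at time $l$:

$$
\mu_{n,p}=\lambda_1\mu_{l,p},\qquad \nu_{n,p}=\lambda_2\nu_{l,p},\qquad
\lambda_a=\beta_a^{n-l}\,\frac{1-\beta_a^{l+1}}{1-\beta_a^{n+1}} .
$$

Write $\mu=\mu_l$, $\nu=\nu_l$ and $w=\mu-\rho_i\nu$. Summing over $k$ and $p$ in (6) gives

$$
\begin{aligned}
K_0&=\sum_{l<n}(\lambda_1-\rho_j\lambda_2),\\
2K_1&=\sum_{l<n}\big[(3\rho_j|\nu_n|^2-1)\lambda_1+3\rho_j(1+2\mu_n\cdot\nu_n-5\rho_j|\nu_n|^2)\lambda_2-2\lambda_1\lambda_2\,\mu\cdot\nu+6\rho_j\lambda_2^2|\nu|^2\big],\\
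2K_2&=\sum_{l<n}(\lambda_1-\rho_j\lambda_2)(3\rho_i|\nu|^2-2\mu\cdot\nu-1),\\
2K_3&=\sum_{l<n}\big[3\rho_j\lambda_2^2|\nu|^2-2\lambda_1\lambda_2\,\mu\cdot\nu-\lambda_2\big],\\
2K_4&=\sum_{l<n}\big[\lambda_1\,\mu\cdot w-\rho_j\lambda_2\,\nu\cdot w\big],\\
K_5&=\sum_{l<n}\big[(3\rho_j\lambda_2^2-\lambda_1\lambda_2-\lambda_2)\,\nu\cdot w-\lambda_1\lambda_2\,\mu\cdot w\big].
\end{aligned}
$$

Fix $s=n-l\ge1$ and let $n\to\infty$. Then $0\le\lambda_a\le\beta_a^s$ and $\lambda_a\to\beta_a^s$. The inner products $|\mu|^2,\ \mu\cdot\nu,\ |\nu|^2$ are geometric sums that lie in $[0,1]$ and tend to $\gamma_{11},\gamma_{12},\gamma_{22}$. The same holds at time $n$.

Dominated convergence in $s$ now replaces these inner products by their limits, and $\lambda_1,\lambda_2,\lambda_1\lambda_2,\lambda_2^2$ by the geometric series $\tau_1,\tau_2,\tau_{12},\tau_{22}$. The result is (8). The argument applies to each coefficient of the polynomials in $\rho_i,\rho_j$, so the convergence is uniform on $[0,1]^2$.

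Finally, $n/(n+1)\le b\kappa\le1$, and the other factors in (7) are bounded in terms of $G,\epsilon,m$. This proves the last assertion of (a). ∎

*Proof of (b).* As $\epsilon\to0$, we have $R_i\to|g_i|$, $\partial_jR_i\to\partial_j|g_i|$ and $\rho_i\to1$. Hence the limits are the terms of (5), and $C_a$ is the value of $K_a^\infty$ at $\rho_i=\rho_j=1$. Appendix D.1 rewrites these values in the form (9). ∎

## D Comparison of Terms

This appendix only checks that our expressions agree with those printed in [5].

### D.1 The Constants

Set $\rho_i=\rho_j=1$ in (8). The formula for $C_0$ is immediate. The constant $C_1$ is the sum of the following six partial fraction decompositions in $\beta_2$:

$$
\begin{aligned}
\tfrac12(3\gamma_{22}-1)\tau_1&=\frac{\beta_1}{1-\beta_1}\Big(\frac3{1+\beta_2}-2\Big),&
\tfrac32\tau_2&=\frac32\Big(\frac1{1-\beta_2}-1\Big),\\
3\tau_2\gamma_{12}&=\frac{3(1-\beta_1)}{\beta_1}\Big(\frac1W-1\Big),&
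-\tfrac{15}2\tau_2\gamma_{22}&=\frac{15}2\Big(\frac1{1+\beta_2}-1\Big),\\
-\tau_{12}\gamma_{12}&=\frac{1-\beta_1}{\beta_1}\Big(\frac{1-\beta_1}{W^2}-\frac{2-\beta_1}W+1\Big),&
3\tau_{22}\gamma_{22}&=3-\frac6{1+\beta_2}+\frac3{(1+\beta_2)^2}.
\end{aligned}
$$

The constant $C_2$ is the product of

$$
\tau_1-\tau_2=\frac{\beta_1-\beta_2}{(1-\beta_1)(1-\beta_2)}
\quad\text{and}\quad
\frac{3\gamma_{22}-2\gamma_{12}-1}2=\frac{(1-2\beta_2)W-(1-\beta_1)(1-\beta_2^2)}{(1+\beta_2)W}.
$$

Over the denominator in (9), the numerator of $C_3$ is

$$
(-\beta_2+\beta_2^2-4\beta_2^3)W^2-2\beta_1\beta_2(1-\beta_1)(1-\beta_2^2)^2,
$$

which expands to the stated polynomial.

For the last two constants, use

$$
\gamma_{11}-\gamma_{12}=\frac{(1-\beta_1)(\beta_2-\beta_1)}{(1+\beta_1)W},\qquad
\gamma_{12}-\gamma_{22}=\frac{(1-\beta_2)(\beta_2-\beta_1)}{(1+\beta_2)W}.
$$

These give

$$
\begin{aligned}
C_4&=\frac{\beta_2-\beta_1}{2W}\Big(\frac{\beta_1}{1+\beta_1}-\frac{\beta_2}{1+\beta_2}\Big),\\
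C_5&=(3\tau_{22}-\tau_2)(\gamma_{12}-\gamma_{22})-\tau_{12}(\gamma_{11}-\gamma_{22})
=\frac{\beta_2(\beta_2-\beta_1)}{(1+\beta_2)W}\Big(\frac{2\beta_2-1}{1+\beta_2}-\frac{2\beta_1}{1+\beta_1}\Big),
\end{aligned}
$$

in agreement with (9).

### D.2 The Finite-Epoch Coefficients

In the notation of [5, Appendix B], the parenthesized factors in the full-batch term and in the third noise term are $K_0$ and $2K_3$. The named coefficients are

$$
A^{(n,\epsilon)}_j=K_1/R_j^2,\qquad B^{(n,\epsilon)}_{i,j}=R_i^2K_2,\qquad
D^{(n,\epsilon)}_{i,j}=2K_4,\qquad E^{(n,\epsilon)}_{i,j}=K_5 .
$$

Only $A$ and $E$ require collecting like terms. Write $\mu=\mu_n$, $\nu=\nu_n$ and $\rho=\rho_j$. In the four sums defining $E$, the total coefficient of $w^i_{l,p}$ is

$$
-\mu_k\nu_p-\nu_k(\mu_p-2\rho\nu_p)+\rho\nu_k\nu_p-\delta_{kp}\nu_k=q^j_{n,kp}.
$$

In the six lines defining $R_j^2A$, the total coefficient of $n-k$ is

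$$
\begin{aligned}
&\tfrac12(3\rho|\nu|^2-1)\mu_k-\rho\nu_k(4\rho|\nu|^2-1-2\mu\cdot\nu)-\nu_k(\mu_k-2\rho\nu_k)\\
&\qquad+\rho\nu_k(\mu\cdot\nu-2\rho|\nu|^2)-\tfrac12\rho\nu_k(3\rho|\nu|^2-1)+\rho\nu_k^2=\tfrac12c^j_{n,k}.
\end{aligned}
$$

The same identifications turn (8) into the coefficients with superscript $(\infty,\epsilon)$ in [5].
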